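# Computational Limits of Question Design by Expected Information Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how closely the most informative question of a questionnaire can be approximated in a given computation time. We use the setting of Fukuda and Inoue. Respondents follow the Luce choice model, the posterior consists of $L$ equally weighted particles, and any subset of the alternatives may be presented. A question is scored by its expected information gain (EIG) times a response rate that depends on its size. First, for every $m\ge2$ and arbitrary response rates, we give a deterministic algorithm with approximation ratio $O(1+\log L/\log m)$ and running time $\Lambda^{O(m)}$, where $\Lambda$ is the input length. Second, under the Exponential Time Hypothesis (ETH), we show that this ratio is optimal up to a constant factor for regularly growing $m$ between $\log L$ and a small power of $L$. This holds even when every question is answered, and in that case every constant ratio is NP-hard. Finally, under Gap-ETH and with non-monotone response rates allowed, we show that no polynomial-time algorithm has ratio $o(\log L)$.

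## 1 Introduction

An adaptive questionnaire must decide repeatedly which alternatives to show. Fukuda and Inoue [1] represent the posterior of the aggregate preferences by particles and select the question with the largest EIG, discounted by the probability of a response. With $n$ alternatives there are $N=2^n-n-1$ candidates, so they use an $\epsilon$-greedy search. Under a Gumbel assumption on the scores, they compute the probability that $\tau$ evaluations find the optimum. Their formula is at most $\tau^2/N$, which is exponentially small for any polynomial budget. We ask how much any other search method can achieve.

A small example shows why standard tools do not apply. Suppose that we do not know which of products 1 and 2 is preferred, but we know that product 3 is far more popular than both. The question $\{1,2\}$ is informative, whereas $\{1\}$, $\{2\}$ and $\{1,2,3\}$ reveal almost nothing. Thus EIG is neither monotone nor submodular in the set of alternatives. In particular, the $1-1/e$ guarantee for selecting conditionally independent observations [2] is unavailable.

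Earlier studies of information-based design mainly concern its statistical performance once the maximization has been carried out [3,4]. Algorithms have been developed for other criteria, including the expected value of information of a choice query [5] and Fisher-information criteria for the logit model [6]. The closest hardness results concern choice sets that maximize disagreement between logit decision makers [7] or revenue under a mixture of logit models [8]. To our knowledge, neither a logarithmic approximation nor hardness of approximation has been published for the EIG of a choice set.

In this paper, we establish both. The best ratio attainable in time $\Lambda^{O(m)}$ has order $\log L/\log m$, under ETH and for the budgets specified in Theorem 2. For example, on inputs of length polynomial in $L$, a large constant ratio $\rho$ takes time $\exp(L^{\Theta(1/\rho)})$.

Our approach starts from the observation that the alternatives interact only through the denominator of the choice probabilities. We show that a truncated form of this denominator can be reconstructed from $O(m)$ alternatives, after which the problem has a convex relaxation. We borrow exhaustive sampling [9], a variational bound on mutual information [10], and pipage rounding [11]. A fixed-point step is inspired by stable lotteries in committee selection [12]. The lower bounds use the two-query PCP theorem of [13] and an entropy argument related to that of [14].

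## 2 System Overview

The posterior is uniform on particles $\theta^1,\dots,\theta^L$, as it is after resampling in [1]. Each particle is a positive rational probability vector on $\{1,\dots,n\}$. Unless stated otherwise, $\mathbb E$ and $\Pr$ refer to a uniformly chosen particle $\theta$. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

For a question $q\subseteq\{1,\dots,n\}$ and $j\in q$, the choice probability and its mean are
$$p_j=\frac{\theta_j}{\sum_{i\in q}\theta_i},\qquad w_j=\mathbb E p_j .$$
Let $\varphi(x,y)=x\log(x/y)-x+y$, which satisfies $\varphi(x,y)\ge(\sqrt x-\sqrt y)^2$. For a nonnegative function $x$ of the particle, let
$$\operatorname{Ent}(x)=\mathbb E\varphi(x,\mathbb Ex)=\min_y\mathbb E\varphi(x,y).$$
The mutual information between the particle and the answer is
$$\mathrm{EIG}(q)=\sum_{j\in q}\operatorname{Ent}(p_j).$$

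**Problem 1 (Question Design Problem [1]).** Given the particles and rational response rates $r_2,\dots,r_n\in[0,1]$, maximize $\mathrm{EIG}^{\rm eff}(q)=r_{|q|}\mathrm{EIG}(q)$ over all $q$ with $|q|\ge2$.

We write $\mathrm{OPT}$ for the maximum and $\Lambda$ for the bit length of the input. An algorithm has *ratio* $\rho$ if it always returns a question of value at least $\mathrm{OPT}/\rho$.

The lower bounds use two standard hypotheses on 3-CNF formulas with $v$ clauses.

- **ETH** [15]. Satisfiability cannot be decided in time $2^{o(v)}$.
- **Gap-ETH** [16,17]. For some $\delta,\gamma>0$, no $O(2^{\gamma v})$-time algorithm distinguishes satisfiable formulas from those in which every assignment satisfies at most $(1-\delta)v$ clauses.

## 3 Question Designer

In this section, we define a surrogate for EIG and an algorithm that optimizes it. Fix an integer $M\ge M_0$, where $M_0$ is a sufficiently large absolute constant, and put $\ell=\log M$.

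### 3.1 A Surrogate for the Expected Information Gain

A *normalizer* is a positive function $Z$ of the particle. Given $Z$, let $x_j=\theta_j/Z$, and let $\nu_j$ be the unique positive solution of
$$\mathbb E\min(M,x_j/\nu_j)=1.\tag{1}$$
We split $x_j$ into a bulk part $b_j=\min(M\nu_j,x_j)$ and an excess $e_j=x_j-b_j$. Then $\mathbb Eb_j=\nu_j$. These quantities do not depend on the question, and multiplying $Z$ by a constant divides each of them by that constant.

For a question $q$, define
$$B=\sum_{j\in q}b_j,\qquad R=\sum_{j\in q}e_j,\qquad G=\sum_{j\in q}\varphi(b_j,\nu_j)+\ell R,$$
$$U=\mathbb E\min(\ell,G),\qquad V=\mathbb E(B-1)^2,\qquad V_+=\mathbb E(B-1)_+^2 .$$
The surrogate is $U$. The quantities $V$ and $V_+$ measure how poorly $Z$ fits $q$.

### 3.2 Solution Algorithm

#### Overview of the Strategy

We enumerate normalizers that have a short description. For each of them, we maximize a penalized surrogate over fractional questions and then round the solution.

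#### Enumeration of Normalizers

Put $M_1=20M$ and $m_0=M^6$. A *sketch* consists of a particle $\theta^\circ$, alternatives $a_1,\dots,a_{m_0}$, and integers $i_1,\dots,i_{m_0}$ of absolute value at most $\Lambda+2$. Its normalizer $Z(\theta)$ is the unique solution of
$$\frac1{m_0}\sum_{s=1}^{m_0}\min\left(M_1,\frac{\theta_{a_s}}{2^{i_s}\theta^\circ_{a_s}Z}\right)=1.\tag{2}$$

#### Convex Relaxation

Let $g_j=\min\{\ell,\varphi(b_j,\nu_j)+\ell e_j\}$ and $\psi(z)=z^2+\ell z_+^2$. For $y\in[0,1]^n$ and $\omega\in\mathbb R$, define
$$U(y)=\mathbb E\min\Big(\ell,\sum_jy_jg_j\Big),\qquad P(y,\omega)=\mathbb E\,\psi\Big(\omega+\sum_jy_j(b_j-\nu_j)\Big).$$
If $y$ is the indicator of $q$, then $U(y)=U$.

Call $j$ *heavy* if $\nu_j>M^{-3}$. For a size $k$ and a set $\mathcal H$ of heavy alternatives, consider the convex program
$$\begin{aligned}\text{maximize}\quad&\tfrac12U(y)-1440\,P(y,\omega)\\ \text{subject to}\quad&\textstyle\sum_jy_j=k,\quad\sum_jy_j\nu_j\le4,\quad1\le\sum_jy_j\nu_j-\omega\le2,\\&y_j=\mathbf 1\{j\in\mathcal H\}\ \text{ for every heavy }j.\end{aligned}\tag{3}$$

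#### Rounding

We keep $\omega$ fixed and use the potential
$$\Psi(y)=\ell\,\mathbb E\Big[1-\prod_j\Big(1-\frac{y_jg_j}{\ell}\Big)\Big]-1440\Big[P(y,\omega)+4\ell\sum_jy_j(1-y_j)\operatorname{Var}b_j\Big].$$
Order the alternatives by non-increasing $\nu_j$. Take the first two fractional coordinates, and consider the segment in $[0,1]^n$ on which only these two vary and their sum is constant. Move to the endpoint with the larger $\Psi$. Since $k$ is an integer, at most $n$ such moves produce the indicator of a question of size $k$.

#### Algorithm Summary

**Algorithm 1.**

1. Enumerate all sketches, all sizes $k$, and all sets $\mathcal H$ of at most $4M^3$ heavy alternatives.
2. Whenever (3) is feasible, solve it and round the solution.
3. Among the resulting questions and $\{1,2\}$, return one with the largest $\mathrm{EIG}^{\rm eff}$.

## 4 Theoretical Analysis

We first bound the ratio of Algorithm 1. We then derive the two lower bounds.

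### 4.1 Derivation of the Approximation Ratio

**Theorem 1.** *Let $m\ge2$ and $M=\max(M_0,\lfloor m^{1/6}\rfloor)$. For arbitrary response rates, Algorithm 1 runs in time $\Lambda^{O(m)}$ and has ratio at most $C(1+\log L/\log m)$ for Problem 1.*

The proof rests on three lemmas, which are proved in Appendices A–C. The first compares EIG with the surrogate. Write $\Phi(q)=\mathbb E\|\sqrt p-\sqrt w\|_2^2$, with square roots taken coordinatewise.

**Lemma 1.** *For every question and every normalizer,*
$$\mathrm{EIG}(q)\ge U/12-10(V+\ell V_+).\tag{4}$$
*If $V_+\le1$, then also*
$$\Phi(q)\le C(U+V),\qquad \mathrm{EIG}(q)\le C(U+V)+C(V+U/\ell)\log L.\tag{5}$$

The second lemma states that every informative question is fitted by some sketch.

**Lemma 2.** *If $\mathrm{EIG}(q)>0$, there are a sketch with normalizer $Z$ and a number $\sigma\in[1,2)$ such that, for the normalizer $\sigma Z$, we have $V_+\le1$ and $V+\ell V_+\le3U/\ell$.*

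The third lemma controls the rounding.

**Lemma 3.** *Rounding a feasible point of (3) gives a question whose EIG is at least $1/36$ of the objective value of that point.*

#### Proof of Theorem 1

We may assume $\mathrm{OPT}>0$. Let $q$ be optimal, and take $Z$ and $\sigma$ from Lemma 2. Let $B,U,V,V_+$ refer to the normalizer $\sigma Z$. By (5),
$$\mathrm{EIG}(q)\le C(1+\log L/\ell)\,U.\tag{6}$$

For the normalizer $Z$, we have $\sum_{j\in q}\nu_j=\sigma\mathbb EB\le\sigma(1+\sqrt{V_+})\le4$. Hence $q$ has at most $4M^3$ heavy members. Let $\mathcal H$ be the set of these members, and let $k=|q|$.

The indicator $y$ of $q$, together with $\omega=\sum_{j\in q}\nu_j-\sigma$, is feasible for (3). It satisfies
$$U(y)\ge U,\qquad P(y,\omega)=\sigma^2(V+\ell V_+)\le12U/\ell .$$
For large $M_0$, the optimum of (3) is therefore at least $U/4$. By Lemma 3, the algorithm finds a question with EIG at least $U/144$. This question has the same size as $q$, and thus the same response rate. Since $\log m\le C\ell$, the ratio follows from (6).

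There are $\Lambda^{O(m)}$ choices in Step 1. Equations (1) and (2) are piecewise linear in $1/\nu_j$ and $1/Z$, and can be solved exactly. Program (3) has rational constraints and, with auxiliary variables, is a convex quadratic program. By Pinsker's inequality, a nonzero EIG is at least $2^{-\mathrm{poly}(\Lambda)}$. Computing logarithms and optima to $\mathrm{poly}(\Lambda,m)$ bits therefore costs at most a further factor of two. ∎

### 4.2 A Matching Lower Bound When Every Question Is Answered

**Theorem 2.** *Consider Problem 1 with $r_k=1$ for all $k$.*

*(i) Achieving any constant ratio is NP-hard.*

*(ii) There is an absolute constant $c>0$ with the following property. Let $m(L)$ be non-decreasing and computable in time polynomial in $L$. Suppose that $\log L\le m(L)\le L^c$ and $m(L^2)\le m(L)^2$ for large $L$. Under ETH, no algorithm with running time $\Lambda^{O(m(L))}$ has ratio $c\log L/\log m(L)$ for all large $L$.*

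*In particular, ETH excludes ratio $o(\log L/\log\log L)$ in polynomial time.*

Both lower bounds use the following two devices.

**Tiers.** We specify a particle by arranging the alternatives in tiers $1,2,\dots$ and setting $\theta_j\propto n^{-3\,\mathrm{tier}(j)}$. The *top set* of $q$ consists of its members in the best tier that $q$ meets. The answer is within total variation distance $n^{-2}$ of the uniform distribution on the top set. Such a perturbation changes an entropy by $O(n^{-2}\log n)$. We may therefore treat the answer as uniform on the top set, at an additive cost of at most 1 in EIG.

**Alarms.** Given a finite set of *marks* and a power of two $\pi<1$, embed the marks in the smallest binary field that is large enough and has at least $1/\pi$ elements. A mark is *alarmed* if a random affine map sends it into a fixed subset of density $\pi$. These events are pairwise independent. By Chebyshev's inequality, for any $z$ given marks,
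$$\Pr(\text{none is alarmed})\le1/(\pi z).\tag{7}$$

We also use the following result of Moshkovitz and Raz. A *label cover* instance is a bipartite graph with a set of permitted label pairs on each edge.

**Fact [13].** *For every $\varepsilon>0$, possibly depending on $v$, a 3-CNF formula with $v$ clauses can be reduced to a label cover instance of size $v^{1+o(1)}\mathrm{poly}(1/\varepsilon)$ with at most $\exp(\mathrm{poly}(1/\varepsilon))$ labels, in time polynomial in these quantities. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most an $\varepsilon$ fraction of them.*

#### Proof of Theorem 2

Let $v$ be large, and let $2\le\rho\le v$ be an integer. For an absolute integer constant $C_1$, we construct in time $v^{C_1\rho}$ an instance with $v^\rho\le L\le v^{C_1\rho}$ such that
$$\mathrm{OPT}\ge\tfrac\rho3\log v\ \text{ if the formula is satisfiable},\qquad\mathrm{OPT}\le C_1\log v\ \text{ otherwise}.\tag{8}$$

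Put $J=\lceil\log_2\rho\rceil$ and $D=8J$. Apply the Fact with $\varepsilon=1/(64D^2)$. Let $\mathcal E$ be the edge set, and put $\kappa=2|\mathcal E|$. We may assume that each edge permits some pair, since otherwise we can output identical particles.

A *local solution* is an edge together with a permitted pair of labels. An alternative consists of a $J$-tuple of local solutions and an index in $\{1,\dots,v^\rho\}$. Its *color* consists of its $J$-tuple of edges and its index. There are $K=|\mathcal E|^Jv^\rho$ colors.

A mark is a triple $(e,x,\xi)$, where $x$ is an endpoint of the edge $e$ and $\xi$ is a label. An alternative *carries* $(e,x,\xi)$ if one of its local solutions gives label $\xi$ to $x$, whether or not that local solution lies on $e$. We fix an order of the marks.

A particle is given by $J$ independent affine maps and an independent uniform color. Each map has alarm probability $\pi\in(1/(4J\kappa),1/(2J\kappa)]$, and a mark is alarmed if some map alarms it. The tiers are as follows.

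1. Alternatives carrying an alarmed mark come first, in tiers ordered by their earliest alarmed mark.
2. The remaining alternatives of the drawn color form the next tier.
3. All other alternatives form the last tier.

We include one particle for each outcome. Both $\log n$ and $\log L$ lie between $\rho\log v$ and $\rho\log v+O(J\log v)+J^{O(1)}=O(\rho\log v)$, as required.

**(1) The satisfiable case.** Let $q$ consist of the alternatives that agree with a fixed satisfying labeling. It has one alternative of each color and carries $\kappa$ marks in total. With probability at least $1/2$, none of these marks is alarmed. On that event, the answer reveals the color. By the chain rule, $\mathrm{EIG}(q)\ge\frac12\log K-1\ge\frac\rho3\log v$.

**(2) The unsatisfiable case.** Fix any question $q$. Let $z$ be the number of marks that it carries, and let $\chi$ be the fraction of colors that it contains. Let $\eta$ be the probability that none of its marks is alarmed. We claim that
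$$\eta\chi\le2^{-J}\le1/\rho.\tag{9}$$

If $z>D\kappa$, then $\pi z\ge2$, and (7) gives $\eta\le2^{-J}$.

Suppose instead that $z\le D\kappa$. For each vertex, list the labels given to it by members of $q$. The two list sizes of an edge sum to at most $2D$ on average, so their sum exceeds $8D$ on fewer than a quarter of the edges. Assume that more than half of the edges occur in members of $q$. Then more than a quarter of the edges have a permitted pair within two lists whose sizes have product at most $16D^2$. Random labels from the lists would satisfy more than a $1/(64D^2)$ fraction of the edges in expectation, a contradiction. Hence at most half of the edges occur, and $\chi\le2^{-J}$. This proves (9).

Let $T$ be the position of the first alarmed mark among the $z$ marks of $q$, with $T=z+1$ if there is none. By (7), $\Pr(T>x)\le2/(\pi x)$ for $x\ge1$. Thus $\mathbb E\log T\le\log(2/\pi)+1$. Comparing with the distribution $1/(i(i+1))$ on the positive integers bounds the entropy:
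$$H(T)\le\mathbb E\log\big(T(T+1)\big)=O(\log v).$$

If $T\le z$, the top set consists of the members of $q$ that carry the $T$th mark. If $T=z+1$, it is determined by the drawn color, and it equals $q$ unless that color occurs in $q$. The answer depends on the particle only through the top set. Hence
$$\mathrm{EIG}(q)\le H(T)+\eta(\log2+\chi\log K)+1=O(\log v)$$
by (9). This proves (8).

Taking $\rho$ to be a large constant gives (i).

For (ii), let $\rho$ be the largest integer with $m(v^{C_1\rho})\le v^{1/3}$. The bounds on $m$ give $C_1\rho\log v\le v^{1/3}$, and also $\rho\ge2$ if $c\le1/(6C_1)$. By the maximality of $\rho$ and the growth condition,
$$v^{1/3}<m(v^{C_1(\rho+1)})\le m(L^{2C_1})\le m(L)^{4C_1}.$$
Therefore $c\log L/\log m(L)\le12cC_1^2\rho$. For small $c$, this is less than half of the gap $\rho/(3C_1)$ in (8). The algorithm would then decide satisfiability in time $\Lambda^{O(v^{1/3})}=\exp(O(v^{2/3}))$, contrary to ETH. ∎

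### 4.3 The Threshold for Polynomial Time

For each fixed $\varepsilon>0$, Theorem 1 gives ratio $C+\varepsilon\log L$ in polynomial time. The next theorem shows that the order $\log L$ cannot be improved.

**Theorem 3.** *Under Gap-ETH, no polynomial-time algorithm has ratio $o(\log L)$ for Problem 1 with arbitrary response rates. This holds already when one question size has rate 1 and all other sizes have rate $1/n$.*

We need one combinatorial lemma, which is proved in Appendix D.

**Lemma 4.** *Fix $\delta\in(0,1)$ and an integer $t$ that is sufficiently large in terms of $\delta$. Put*
$$\beta=\delta/(8t),\qquad h=\lfloor v/t\rfloor,\qquad s_1=\lceil(4/\beta)\log v\rceil,$$
*and let $v$ be large. Consider a graph with at most $3v$ vertices and independence number at most $(1-\delta)v$. Let $q$ be a family of $\binom vh$ distinct independent $h$-sets. Call an $s$-set of vertices popular if it lies in at least a $(12t)^{-s}$ fraction of the members of $q$. Then, for $4/\beta\le s\le s_1$, there are at least $e^{\beta s/2}\binom vs$ popular $s$-sets.*

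#### Proof of Theorem 3

Take $\delta$ and $\gamma$ from Gap-ETH, and use the notation of Lemma 4. Given a formula, form the graph whose vertices are the occurrences of literals. Join two occurrences if they lie in the same clause or are complementary. The independence number equals the largest number of simultaneously satisfiable clauses.

The alternatives are the independent $h$-sets. The color of an alternative is its set of $h$ clauses, so there are $K=\binom vh$ possible colors. If $n<K$, the formula is unsatisfiable. Otherwise, set $r_K=1$ and $r_k=1/n$ for $k\ne K$. Questions of size other than $K$ then have value at most 1.

Choose a constant $s_0\ge4/\beta$ with $\sum_{s\ge s_0}e^{-\beta s/4}\le1/2$. For each $s\in[s_0,s_1]$, regard the $s$-sets of vertices as marks. Alarm them by one affine map, with a probability $\pi_s$ satisfying
$$\tfrac12e^{-\beta s/4}<\pi_s\tbinom vs\le e^{-\beta s/4}.$$

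A particle is given by these maps and an independent uniform color. All alternatives containing an alarmed set form the first tier. The remaining alternatives of the drawn color form the second tier, and the others form the third. For fixed $t$ and large $v$,
$$\log L=\log K+O_t(\log^3v),$$
and the construction takes time $\exp(O(v\log t/t))$.

**(1) The satisfiable case.** Let $q$ consist of the $h$-subsets of an independent set of size $v$. It has one member of each color. The probability that some member contains an alarmed set is at most $\sum_s\pi_s\binom vs\le1/2$. As before, $\mathrm{OPT}\ge\frac12\log K-1$.

**(2) The case of at most $(1-\delta)v$ satisfiable clauses.** Fix $q$ with $|q|=K$. By Lemma 4 and (7), the probability that no popular $s$-set is alarmed is at most $2e^{-\beta s/4}$. If a popular $s$-set is alarmed, the top set has at least $(12t)^{-s}K$ members. We use the smallest such $s$ and compare the answer with the uniform distribution on $q$:
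$$\begin{aligned}\mathrm{EIG}(q)&\le1+\mathbb E\log\frac K{|\text{top set}|}\\&\le1+\Big(s_0+\sum_{s\ge s_0}2e^{-\beta s/4}\Big)\log(12t)+2e^{-\beta s_1/4}\log K .\end{aligned}$$
Since $\log K\le v$, this is bounded by a constant depending only on $t$ and $\delta$.

The two cases thus differ by a factor $\Omega_t(\log L)$. An algorithm of ratio $o(\log L)$ distinguishes them for every fixed $t$ and all large $v$. If it runs in polynomial time, a sufficiently large $t$ makes the total time $O(2^{\gamma v})$, contrary to Gap-ETH. ∎

**Remark 1.** Both reductions are deterministic and satisfy $\log n=\Theta(\log L)$. Under the randomized forms of the hypotheses, the lower bounds also apply to methods that succeed with constant probability. This includes the $\epsilon$-greedy search of [1] with any choice of its parameters.

## 5 Conclusion

We determined how far the search for an informative question can be improved in the worst case over particle sets. Time $\Lambda^{O(m)}$ suffices for ratio $O(1+\log L/\log m)$. Under ETH, this is optimal up to a constant factor for the budgets of Theorem 2, even without nonresponse. Under Gap-ETH, the polynomial-time threshold for arbitrary response rates has order $\log L$.

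Two limitations remain. The constant in the exponent of Algorithm 1 is very large, so the algorithm establishes attainability and is not intended for practical use. In addition, for constant or non-increasing response rates, our results place the polynomial-time threshold only between $\log L/\log\log L$ and $\log L$.

## Appendix A: Proof of Lemma 1

If $V_+>1$, the right-hand side of (4) is negative. We therefore assume $V_+\le1$. Write $X=B+R$, $W=\mathbb EB\le2$ and $\bar G=\min(\ell,G)$. Note that $p_j=x_j/X$, $R\le G/\ell$, and $\mathbb E(B-W)^2\le V$.

**Lower bound.** Let $f_j=\log\frac{1+b_j/\nu_j}2$ and $A=\sum_{j\in q}p_jf_j$. Since $\mathbb Ee^{f_j}=1$, the variational formula for entropy gives $\operatorname{Ent}(p_j)\ge\mathbb E[p_jf_j]$. Hence
$$2\,\mathrm{EIG}(q)\ge\mathbb E[2A-(B-W)].\tag{10}$$

We have $f_j\ge\frac12\log(b_j/\nu_j)$ and $f_j\ge\log^+(b_j/\nu_j)-\log2$. Moreover, $b_j/\nu_j=M$ whenever $e_j>0$. It follows that
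$$2A\ge\frac{G+B-W}X,\qquad A\ge\frac{(G-W)_+}X-\log2.\tag{11}$$
When $B\le3/2$, we have $X\le2+G/\ell$. Also $G/(2+G/\ell)\ge\bar G/3$. We distinguish three cases.

- If $|B-1|\le1/2$, then $X\ge1/2$ and $(B-W)R\le2R\le G/2$. The first bound in (11) gives
$$2A-(B-W)\ge\frac{G-(B-W)(B-1+R)}X\ge\frac{\bar G}6-2|B-W||B-1|.$$
- If $B<1/2$, the second bound gives $A\ge\bar G/3-2$. Hence $2A-(B-W)\ge\bar G/6-18(B-1)^2$.
- If $B>3/2$, then $A\ge-\log2$ gives $2A-(B-W)\ge-12(B-1)^2$. In this case $\bar G/6\le\ell(B-1)^2$.

By the Cauchy–Schwarz inequality, $\mathbb E|B-W||B-1|\le V$. Thus (10) yields $2\,\mathrm{EIG}(q)\ge U/6-20V-\ell V_+$, which implies (4).

**Upper bounds.** Let $\Gamma=\{|B-1|\le1/2,\ G\le\ell\}$. Then $\Pr(\Gamma^c)\le4V+U/\ell$. Split $p_j=p_j'+p_j''$ with $p_j'=\mathbf 1_\Gamma b_j/X$, and put
$$\alpha=\mathbb E\sum_{j\in q}\varphi(p_j',\nu_j),\qquad\alpha'=\mathbb E\sum_{j\in q}p_j''\le4V+3U/\ell.$$

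Outside $\Gamma$, the sum defining $\alpha$ equals $W\le2$. On $\Gamma$, we have $X\ge1/2$ and $R\le1$. Using $\log X\ge1-1/X$, we obtain
$$\begin{aligned}\sum_j\varphi(b_j/X,\nu_j)&=\frac1X\sum_j\varphi(b_j,\nu_j)+W\Big(1-\frac1X\Big)-\frac BX\log X\\&\le2G+\Big(1-\frac1X\Big)\Big(W-\frac BX\Big)\\&\le2G+(W-B)^2+7(X-1)^2.\end{aligned}$$
On $\Gamma$ we also have $(X-1)^2\le2(B-1)^2+2G/\ell$. Therefore $\alpha\le C(U+V)$.

The functional $\operatorname{Ent}$ is convex and positively homogeneous, and hence subadditive. The particles have equal weights, so $p_j''\le L\,\mathbb Ep_j''$ and $\operatorname{Ent}(p_j'')\le\mathbb Ep_j''\cdot\log L$. This gives $\mathrm{EIG}(q)\le\alpha+\alpha'\log L$.

Finally, convexity gives $\|\sqrt w-\sqrt\nu\|^2\le\mathbb E\|\sqrt p-\sqrt\nu\|^2$, with all vectors indexed by $q$. Hence
$$\Phi(q)\le4\,\mathbb E\|\sqrt p-\sqrt\nu\|^2\le8(\alpha+\alpha').$$
This proves (5). ∎

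## Appendix B: Proof of Lemma 2

Write $\Phi=\Phi(q)\in(0,2]$. For a positive probability vector $\mu$ on $q$, define the following functions of the particle:
$$F(\lambda)=\sum_{j\in q}\min(M_1\mu_j,\lambda p_j),\qquad d=\|\sqrt p-\sqrt\mu\|_2 .$$
The total variation distance between $p$ and $\mu$ is at most $d$. Thus
$$F(4)\ge4\sum_j\min(\mu_j,p_j)\ge4(1-d).\tag{12}$$

**Step 1: a sampling distribution.** We find a particle $\theta^\circ$, numbers $u_j\in\theta_j^\circ2^{\mathbb Z}$ with $\sigma=\sum_{j\in q}u_j\in[1,2)$, and a positive function $\lambda^+$ of the particle, such that $\mu=u/\sigma$ satisfies
$$\mathbb Ed^2\le CM\Phi,\qquad\max_{j\in q}\mathbb E\min\Big(M_1,\frac{\lambda^+p_j}{\mu_j}\Big)\le16,\qquad\Pr\big(F(\lambda^+)<2\big)\le\frac1{M_1}.\tag{13}$$

First suppose that $\Phi\le1/(36M_1)$. Choose a particle $\theta^\circ$ whose choice probabilities $p^\circ$ satisfy $\|\sqrt{p^\circ}-\sqrt w\|^2\le\Phi$. Double each $p_j^\circ$ as often as needed to reach at least $w_j/2$, and call the result $u_j'$. It lies between $p_j^\circ$ and $w_j$. Hence $\|\sqrt{u'}-\sqrt w\|\le\sqrt\Phi$ and $\sum_ju_j'\le2$.

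Let $\mu$ be the normalization of $u'$. Then $\mu_j\ge w_j/4$ and $\|\sqrt\mu-\sqrt w\|\le2\sqrt\Phi$, so $\mathbb Ed^2\le9\Phi$. With $\lambda^+=4$, (13) follows from (12) and Markov's inequality. A common shift of the exponents gives $u$ with $\sigma\in[1,2)$.

Now suppose that $\Phi>1/(36M_1)$. The first condition of (13) holds because $d^2\le2$. Let $p_{\min}$ be the smallest $p_j$ over all particles and all $j\in q$. Consider the compact convex set of probability vectors $\mu^*$ with all coordinates at least $p_{\min}$. For each such vector and each particle, let $\lambda^+\ge4$ be the unique solution of
$$\sum_j\min(M_1\mu_j^*,\lambda^+p_j)=4.$$
The map
$$\mu^*\longmapsto\Big(\tfrac14\mathbb E\min(M_1\mu_j^*,\lambda^+p_j)\Big)_{j\in q}$$
is continuous and sends this set into itself. Let $\mu^*$ be a fixed point, which exists by Brouwer's theorem. Take any particle $\theta^\circ$, and choose $u_j\in\theta_j^\circ2^{\mathbb Z}\cap[\mu_j^*,2\mu_j^*)$. Then $\sigma\in[1,2)$ and $\mu_j\ge\mu_j^*/2$. Consequently $F(\lambda^+)\ge2$ for every particle, and the expectations in the second condition of (13) are at most 8.

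In both cases $p_{\min}/4\le u_j\le2$. The exponents therefore lie in the range allowed for a sketch.

**Step 2: a random sketch.** Draw $a_1,\dots,a_{m_0}$ independently from $\mu$, and give each the exponent of its $u_j$. Let
$$\hat F(\lambda)=\frac1{m_0}\sum_s\min(M_1,\lambda p_{a_s}/\mu_{a_s}),$$
whose expectation over the sample is $F(\lambda)$. Let $\hat\lambda$ solve $\hat F(\hat\lambda)=1$. By (2), the normalizer $\sigma Z$ gives $x_j=\hat\lambda p_j$. We claim that, for each particle,
$$\mathbb E_{\rm sample}\big(F(\hat\lambda)-1\big)^2\le CM^3d^2/m_0.\tag{14}$$

Suppose that $d>1/2$. Each summand of $\hat F$ is a monotone function of $p_a/\mu_a$ with values in $[0,M_1]$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E_{\rm sample}\sup_\lambda|\hat F-F|^2\le CM^2/m_0$. This implies (14).

Suppose that $d\le1/2$. By (12), $F(4)\ge2$, so $F(\lambda^\circ)=1$ for some $\lambda^\circ<4$. For $\lambda\le4$ and $z\ge0$,
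$$|\min(M_1,\lambda z)-\min(M_1,\lambda)|\le4\sqrt{M_1}\,|\sqrt z-1|.$$
Hence the variance of $\hat F(\lambda)$ over the sample is at most $16M_1d^2/m_0$.

If $\hat F(4)\ge3/2$, concavity shows that the chord of $\hat F$ between $\hat\lambda$ and $\lambda^\circ$ has slope at least $1/8$. Since $F$ is 1-Lipschitz,
$$|F(\hat\lambda)-1|\le|\hat\lambda-\lambda^\circ|\le8|\hat F(\lambda^\circ)-1|.$$
The event $\hat F(4)<3/2$ has probability at most $64M_1d^2/m_0$, and $|F-1|\le M_1$ always holds. This proves (14).

Let $\Delta=\mathbb E(F(\hat\lambda)-1)^2$. By (13) and (14), its expectation over the sample is at most $C\Phi/M^2$. For a particle with $F(\lambda^+)\ge2$, Chebyshev's inequality bounds the probability over the sample of $\hat\lambda>\lambda^+$ by $M_1^2/m_0$. Two applications of Markov's inequality show that, for large $M_0$, some sample satisfies both
$$\Delta\le\Phi/M,\qquad\Pr(\hat\lambda>\lambda^+)\le2/M_1 .$$

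**Step 3: the fit.** Fix this sample. By (13), $\mathbb E\min(M_1,x_j/\mu_j)\le18$ for every $j\in q$. Since $M_1=20M$, equation (1) gives $\nu_j\le20\mu_j$. Therefore
$$B\le F(\hat\lambda)\le B+R.$$
It follows that $V_+\le\Delta\le1$ and $|B-1|\le|F(\hat\lambda)-1|+\min(R,1)$. The latter gives $V\le2\Delta+2U/\ell$.

By (5), $M\Delta\le\Phi\le C(U+\Delta)$, so $\Delta\le CU/M$. For large $M_0$,
$$V+\ell V_+\le2U/\ell+(2+\ell)\Delta\le3U/\ell.\qquad∎$$

## Appendix C: Proof of Lemma 3

We first check that $\Psi$ is convex along each rounding segment. Let $i$ and $j$ be the moving coordinates. The product term of $\Psi$ has a nonnegative second derivative, because $0\le g_a\le\ell$ for every $a$. The derivative $\psi'$ is $2(1+\ell)$-Lipschitz. Hence the second derivative of $P$ is almost everywhere at most
$$2(1+\ell)\operatorname{Var}(b_i-b_j)\le8\ell(\operatorname{Var}b_i+\operatorname{Var}b_j).$$
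The correction term added to $P$ has second derivative exactly $-8\ell(\operatorname{Var}b_i+\operatorname{Var}b_j)$. Thus $\Psi$ is convex on the segment and never decreases during rounding.

Next, we bound $\Psi$ at the starting point $y$. A fractional coordinate has $\nu_j\le M^{-3}$. For such $j$, put $d_j=(\sqrt{b_j}-\sqrt{\nu_j})^2$. Then
$$d_j\le\min(g_j,M\nu_j),\qquad\operatorname{Var}b_j\le4M^{-2}\,\mathbb Ed_j .$$
Since $\sum_jy_j\nu_j\le4$,
$$\sum_jy_j(1-y_j)\operatorname{Var}b_j\le4M^{-2}\,\mathbb E\min\Big(4M,\sum_jy_jg_j\Big)\le\frac{16\,U(y)}{M\ell}.$$
The product term is at least $(1-1/e)U(y)$. For large $M_0$, we conclude that $\Psi(y)\ge\frac12U(y)-1440P(y,\omega)$.

Let $Y$ be the final indicator. Consider a prefix of the initially fractional coordinates, in the chosen order. Its sum is unchanged until it contains at most one fractional coordinate. After that, its sum changes by less than 1 in total. Summation by parts gives $|\sum_j(Y_j-y_j)\nu_j|\le M^{-3}$. Thus $\sigma'=\sum_jY_j\nu_j-\omega$ lies in $[1/2,3]$.

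Apply (4) to the resulting question $\hat q$ with the normalizer $\sigma'Z$. Its surrogate is at least $U(Y)/3$, and its value of $V+\ell V_+$ is at most $4P(Y,\omega)$. Hence
$$36\,\mathrm{EIG}(\hat q)\ge U(Y)-1440P(Y,\omega)\ge\Psi(Y)\ge\Psi(y).\qquad∎$$

## Appendix D: Proof of Lemma 4

We use the Motzkin–Straus theorem [18] in the following form. In a graph with independence number $\alpha$, two independent draws from any distribution on the vertices are equal or adjacent with probability at least $1/\alpha$.

Choose a uniform member of $q$, and list it in uniformly random order as $Y_1,\dots,Y_h$. Put $H_j=H(Y_j\mid Y_1,\dots,Y_{j-1})$. Then
$$\sum_{j=1}^hH_j=\log\Big(h!\tbinom vh\Big)=\sum_{i=0}^{h-1}\log(v-i).$$

Given $Y_1,\dots,Y_{j-1}$, the vertices $Y_j$ and $Y_{j+1}$ have the same distribution and are never equal or adjacent. Their joint law is therefore supported on a set of product measure at most $1-1/\alpha$. Hence
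$$H_j-H_{j+1}=I(Y_j;Y_{j+1}\mid Y_1,\dots,Y_{j-1})\ge-\log(1-1/\alpha)\ge\frac{1+\delta}v .$$

The sequence $H_j+(j-1)(1+\delta)/v$ is thus non-increasing, so its average over $j\le s$ is at least its average over $j\le h$. For large $t$ and $i<h$, we have $\log(1-i/v)\ge-(1+\delta/2)i/v$. Therefore, for $s\le s_1$ and large $v$,
$$\frac1s\sum_{j\le s}H_j\ge\log v+\frac{\delta(h-1)}{4v}-\frac sv\ge\log v+\beta .$$
The unordered set $Y=\{Y_1,\dots,Y_s\}$ consequently satisfies
$$H(Y)\ge\log\tbinom vs+\beta s.\tag{15}$$

An $s$-set that lies in a fraction $f$ of the members of $q$ has probability $f/\binom hs$ of being $Y$. Since $\binom{3v}s\le(6t)^s\binom hs$, the set $Y$ is unpopular with probability at most $2^{-s}$. Also $\binom{3v}s\le4^s\binom vs$. If there were fewer than $e^{\beta s/2}\binom vs$ popular sets, then
$$H(Y)\le\log2+\log\tbinom vs+\frac{\beta s}2+2^{-s}s\log4 .$$
For $s\ge4/\beta$, this contradicts (15). ∎

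## References

[1] K. Fukuda and M. Inoue. Dynamic question design for efficient estimation of aggregate human preferences. arXiv:2608.17459, 2026.

[2] A. Krause and C. Guestrin. Near-optimal nonmyopic value of information in graphical models. UAI, 2005.

[3] J. V. Kujala. Asymptotic optimality of myopic information-based strategies for Bayesian adaptive estimation. *Bernoulli* 22(1), 2016.

[4] S. N. Pallone, P. I. Frazier and S. G. Henderson. Bayes-optimal entropy pursuit for active choice-based preference learning. arXiv:1702.07694, 2017.

[5] P. Viappiani and C. Boutilier. Optimal Bayesian recommendation sets and myopically optimal choice query sets. NIPS, 2010.

[6] J. Lee and M. Oh. Optimal design for multinomial logit model with applications to best assortment identification. arXiv:2605.25592, 2026.

[7] K. Tomlinson and A. R. Benson. Choice set optimization under discrete choice models of group decisions. ICML, 2020.

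[8] A. Désir, V. Goyal and J. Zhang. Capacitated assortment optimization: hardness and approximation. *Operations Research* 70(2), 2022.

[9] S. Arora, D. Karger and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.* 58(1), 1999.

[10] D. Barber and F. Agakov. The IM algorithm: a variational approach to information maximization. NIPS, 2003.

[11] A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* 8(3), 2004.

[12] Y. Cheng, Z. Jiang, K. Munagala and K. Wang. Group fairness in committee selection. *ACM Trans. Econ. Comput.* 8(4), 2020.

[13] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *J. ACM* 57(5), 2010.

[14] M. Braverman, Y. K. Ko, A. Rubinstein and O. Weinstein. ETH hardness for densest-$k$-subgraph with perfect completeness. SODA, 2017.

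[15] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63(4), 2001.

[16] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[17] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP, 2017.

[18] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17, 1965.
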